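\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\al}{\alpha}
\DeclareMathOperator{\Var}{Var}

\title{\bf A short proof of the error estimate for a time fractional
inverse source problem with discrete random noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuan and Nane estimated the spatial factor of the source in a time fractional
diffusion equation on an interval from $n$ noisy final values on a midpoint
grid. The temporal factor is known, continuous and positive, and the spatial
factor has positive Sobolev smoothness. We give a short proof of their mean
square error bound, with smaller constants, for every truncation level
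$1\le M<n$. The constant term of their estimator, as printed, lacks a factor
$\Gamma(\al)$, where $\al\in(0,1)$ is the order of the equation. We restore this
factor and show that it is needed exactly when the source has nonzero mean.
\end{abstract}

\section{Introduction}

Let $\Omega=(0,\pi)$, $T>0$ and $0<\al<1$. This note concerns the problem
\begin{equation}\label{pde}
\begin{cases}
\partial_t^\al u-u_{xx}=R(t)f(x), & (x,t)\in\Omega\times(0,T),\\
u_x(0,t)=u_x(\pi,t)=0, & t\in(0,T),\\
u(x,0)=0, & x\in\Omega,
\end{cases}
\end{equation}
with the Caputo derivative
\[
\partial_t^\al v(t)=\frac1{\Gamma(1-\al)}\int_0^t(t-s)^{-\al}v'(s)\,ds .
\]
Throughout, $f\in L^2(\Omega)$ is real, and $R$ is continuous on $[0,T]$ with
minimum $R_0>0$ and maximum $\|R\|_\infty$.

The forward problem is solved, as usual, by separation of variables
\cite{KST,SY}. Let
$E_{\al,\gamma}(z)=\sum_{j\ge0}z^j/\Gamma(\al j+\gamma)$ be the Mittag-Leffler
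function. The $p$-th cosine coefficient of $u_T=u(\cdot,T)$ is that of $f$
multiplied by
\begin{equation}\label{bp}
b_p=\int_0^T(T-s)^{\al-1}E_{\al,\al}\big(-p^2(T-s)^\al\big)R(s)\,ds .
\end{equation}
In the inverse problem $R$ is known and $f$ is to be recovered from $u_T$. Since
$b_p\to0$, the recovery is unstable and has to be regularized.

Zhang and Wei \cite{ZW} used truncation for a problem of this type with
deterministic noise. Truncation is also a standard method for statistical
inverse problems; see Bissantz et al.\ \cite{BHMR}. Tuan and Nane \cite{TN}
treated \eqref{pde} with discrete random data, and theirs is the theorem that we
reprove. Their proof goes through five lemmas. The sampling lemma among them was
used again in \cite{NT}, and Guerngar and Nane \cite{GN} recently adapted the
same five steps to a space-time fractional equation. We know of no shorter proof
in the literature.

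As in \cite{TN}, the observations are
\begin{equation}\label{data}
\widetilde u_T(x_k)=u_T(x_k)+\sigma_k\epsilon_k,\qquad
x_k=\pi\frac{2k-1}{2n},\qquad k=1,\dots,n,
\end{equation}
with constants $0\le\sigma_k\le V_{\max}$. (We shall see that $u_T$ is
continuous.) The $\epsilon_k$ are independent standard normal variables in
\cite{TN}, but only their first two moments matter. For $p\ge1$ put
$\phi_p(x)=\sqrt{2/\pi}\cos(px)$, and write
$\|f\|_{H^\beta(\Omega)}^2=\sum_{p\ge1}p^{2\beta}\langle f,\phi_p\rangle^2$.
We prove the following form of \cite[Theorem 1.1]{TN}.

\begin{theorem}\label{main}
Let $R$ be continuous and positive on $[0,T]$, and let
$\epsilon_1,\dots,\epsilon_n$ be uncorrelated, with mean $0$ and variance $1$.
Suppose that $\|f\|_{H^\beta(\Omega)}\le E$ for some $\beta,E>0$. For integers
$1\le M<n$ define
\begin{equation}\label{est}
\widetilde f_{n,M}(x)=\frac1{nb_0}\sum_{k=1}^n\widetilde u_T(x_k)
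+\sum_{p=1}^M\Big(\frac{\pi}{nb_p}\sum_{k=1}^n
\widetilde u_T(x_k)\phi_p(x_k)\Big)\phi_p(x).
\end{equation}
Then, with $c=R_0[1-E_{\al,1}(-T^\al)]$,
\begin{equation}\label{bound}
\mathbb E\big\|\widetilde f_{n,M}-f\big\|_{L^2(\Omega)}^2\le
\frac{M^5}{c^2}\Big(\frac{3\pi V_{\max}^2}{n}
+\frac{\pi^4\|R\|_\infty^2E^2}{180\,n^4}\Big)+M^{-2\beta}E^2 .
\end{equation}
In particular, the mean square error is $O\big(\max(M^5/n,\,M^{-2\beta})\big)$.
For $M=\lfloor n^{1/(5+2\beta)}\rfloor$ it is $O(n^{-2\beta/(5+2\beta)})$.
\end{theorem}

\begin{remark}
The upper bound stated in \cite{TN} is
\begin{equation}\label{old}
\frac{(2-\al)^2}{R_0^2T^{4-2\al}}
\Big(\frac{\pi^2V_{\max}^2}{n}+\frac{\pi^3\|R\|_\infty^2E^2}{288\,n^4}\Big)
+\frac{M^5}{c^2}
\Big(\frac{\pi^2V_{\max}^2}{n}+\frac{\pi^4\|R\|_\infty^2E^2}{144\,n^4}\Big)
+M^{-2\beta}E^2 .
\end{equation}
Since $3<\pi$ and $144<180$, it follows from \eqref{bound}, even with its first
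term deleted.
\end{remark}

\begin{remark}
The estimator \eqref{est} differs from the one printed in \cite{TN} in one
place. Let $Z_0$ be its constant term. The printed formula has
$Z_0/\Gamma(\al)$ instead, because it divides by
$\int_0^T(T-s)^{\al-1}R(s)\,ds$ and so omits the factor
$E_{\al,\al}(0)=1/\Gamma(\al)$ from $b_0$. Note that $\Gamma(\al)>1$.

Let $\bar f$ be the mean value of $f$. If $\bar f=0$, dividing $Z_0$ by
$\Gamma(\al)$ can only reduce the error, so \eqref{bound} holds for the printed
formula too. If $\bar f\ne0$, the printed statement is false. Indeed,
Theorem~\ref{main} gives $Z_0\to\bar f$ in mean square. The mean square error of
the printed formula therefore has lower limit at least
$\pi\bar f^{\,2}(1-1/\Gamma(\al))^2>0$, while \eqref{old} tends to $0$ for
$M=\lfloor n^{1/(5+2\beta)}\rfloor$.
\end{remark}

\begin{remark}
The hypothesis on $R$ and the condition $M<n$ are those of
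\cite[Lemmas 2.2 and 2.5]{TN}, from which \eqref{old} is derived there. The
bound does not hold for unrestricted $M$. Take $n\ge2$, $f=\phi_1$, $E=1$,
$V_{\max}=1/n$ and $M=2n-1$. Then $\phi_M(x_k)=-\phi_1(x_k)$, so
$\mathbb E\langle\widetilde f_{n,M},\phi_M\rangle=-b_1/b_M$. By
Lemma~\ref{mult} below, the mean square error is at least
$c^2M^4/\|R\|_\infty^2$, whereas \eqref{old} is $O(n^2)$.
\end{remark}

The proof occupies Section 2. We reflect the interval onto the circle, where the
grid becomes a rotated set of roots of unity. One geometric sum then replaces
the orthogonality table, the sampling lemma and the representation of $f$ in
\cite[Lemmas 2.3--2.5]{TN}. Because $b_p$ is monotone in $|p|$, the constant
mode needs no separate estimate. A single use of the Cauchy--Schwarz inequality
controls the whole sampling error. It replaces the inequality
$\sum_{l\ge1}[(2ln+p)^{-2}+(2ln-p)^{-2}]\le\pi^2/(12n^2)$ used in \cite{TN},
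which is an equality at $p=0$ and, by strict convexity, fails for $1\le p<n$.

The tools themselves are classical. The aliasing formula of Lemma~\ref{alias},
followed by Cauchy--Schwarz in each residue class, is the usual way to estimate
the error of trigonometric interpolation; see Kreiss and Oliger \cite{KO} and
Tadmor \cite{Ta}. The splitting into bias and variance is standard for series
estimators \cite{Eu} and is also used in \cite{TN}. Lemma~\ref{mult} is
\cite[Lemma 2.2]{TN} with the monotonicity added, and we include its proof.

\section{Proof of the main result}

We extend each real $g\in L^2(\Omega)$ to an even $2\pi$-periodic function. Its
Fourier coefficients $\widehat g(p)=\frac1\pi\int_0^\pi g(x)\cos(px)\,dx$,
$p\in\mathbb Z$, are real and even in $p$, and
\begin{equation}\label{pars}
\|g\|_{L^2(\Omega)}^2=\pi\sum_{p\in\mathbb Z}\widehat g(p)^2,\qquad
\|g\|_{H^\beta(\Omega)}^2=\pi\sum_{p\ne0}|p|^{2\beta}\,\widehat g(p)^2 .
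\end{equation}
With $b_p$ given by \eqref{bp}, we have $\widehat{u_T}(p)=b_p\widehat f(p)$ for
all $p\in\mathbb Z$.

\begin{lemma}\label{mult}
We have $0\le b_q\le\|R\|_\infty/q^2$ for $q\ne0$. For every integer $M\ge1$ and
all $|p|\le M$, we have $b_p\ge c/M^2>0$.
\end{lemma}

\begin{proof}
Let $h(y)=E_{\al,1}(-y)$. Pollard's theorem \cite{Po} states that
$(-1)^jh^{(j)}\ge0$ on $[0,\infty)$ for all $j\ge0$. The power series give
$E_{\al,\al}(-y)=-\al h'(y)$, so this function is nonnegative and nonincreasing.
Hence $b_p$ is nonnegative and nonincreasing in $|p|$. For $q\ne0$, the
substitution $y=q^2(T-s)^\al$ gives
\[
\int_0^T(T-s)^{\al-1}E_{\al,\al}\big(-q^2(T-s)^\al\big)\,ds
=\frac{1-h(q^2T^\al)}{q^2}.
\]
Here $0\le h(q^2T^\al)\le h(T^\al)<1$, the last because $h(0)=1$ and $h'(0)<0$.
Thus $0<c/q^2\le b_q\le\|R\|_\infty/q^2$, and $b_p\ge b_M\ge c/M^2$ for
$|p|\le M$.
\end{proof}

In particular, the Fourier series of $u_T$ converges absolutely. So $u_T$ is
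continuous, and the series may be summed over the grid term by term.

\begin{lemma}\label{alias}
For every $p\in\mathbb Z$,
\[
\frac1n\sum_{k=1}^nu_T(x_k)\cos(px_k)
=\sum_{l\in\mathbb Z}(-1)^l\,b_{p+2ln}\widehat f(p+2ln).
\]
\end{lemma}

\begin{proof}
Define $x_k=\pi(2k-1)/(2n)$ for all integers $k$, so that $x_{1-k}=-x_k$. Since
$u_T$ is even, the left side equals
\[
\frac1{2n}\sum_{k=1-n}^{n}u_T(x_k)e^{-ipx_k}
=\sum_{q\in\mathbb Z}b_q\widehat f(q)\,\frac1{2n}\sum_{k=1-n}^{n}e^{i(q-p)x_k}.
\]
The inner sum is geometric, with $2n$ terms and ratio $e^{i\pi(q-p)/n}$. It
vanishes unless $q=p+2ln$ for an integer $l$, and then each of its terms is
$(-1)^l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The Fourier coefficients of $\widetilde f_{n,M}$ vanish for $|p|>M$, and for
$|p|\le M$ they are
\[
Z_p=\frac1{nb_p}\sum_{k=1}^n\widetilde u_T(x_k)\cos(px_k).
\]
By \eqref{pars},
\begin{equation}\label{split}
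\mathbb E\big\|\widetilde f_{n,M}-f\big\|_{L^2(\Omega)}^2
=\pi\sum_{|p|\le M}\Var Z_p
+\pi\sum_{|p|\le M}\big(\mathbb EZ_p-\widehat f(p)\big)^2
+\pi\sum_{|p|>M}\widehat f(p)^2 .
\end{equation}
The errors are uncorrelated, so
$\Var Z_p\le V_{\max}^2/(nb_p^2)\le V_{\max}^2M^4/(nc^2)$. As $2M+1\le3M$, the
first term is at most $3\pi V_{\max}^2M^5/(nc^2)$. The third term is at most
$M^{-2\beta}E^2$ by \eqref{pars}.

For the second term, note that $|p+2ln|\ge|l|(2n-M)$ when $|p|\le M$ and
$l\ne0$. The two lemmas, the Cauchy--Schwarz inequality and
$\sum_{l\ne0}l^{-4}=\pi^4/45$ give
\begin{align*}
\big(\mathbb EZ_p-\widehat f(p)\big)^2
&=\frac1{b_p^2}\Big(\sum_{l\ne0}(-1)^l\,b_{p+2ln}\widehat f(p+2ln)\Big)^2\\
&\le\frac{M^4}{c^2}\cdot\frac{\pi^4\|R\|_\infty^2}{45(2n-M)^4}
\sum_{l\ne0}\widehat f(p+2ln)^2 .
\end{align*}
Because $M<n$, the integers $p+2ln$ with $|p|\le M$ and $l\ne0$ are distinct and
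nonzero. Since $\pi\sum_{q\ne0}\widehat f(q)^2\le E^2$, the second term of
\eqref{split} is therefore at most
\[
\frac{M^4}{c^2}\cdot\frac{\pi^4\|R\|_\infty^2E^2}{45(2n-M)^4}.
\]
Finally, put $m=n-M\ge1$. Then $2Mm\ge M+m=n$, so
\[
(2n-M)^4=(n+m)^4\ge(n^2+2nm)^2\ge8n^3m\ge4n^4/M .
\]
Adding the three bounds gives \eqref{bound}, and the stated rates follow from
it.
\end{proof}

\end{document}
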